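\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{leftmargin=*,noitemsep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\sag}{sag}
\DeclareMathOperator{\conv}{conv}
\newcommand{\proc}[1]{\textnormal{\textsc{#1}}}

\title{How many training runs cover every subpopulation shift?\\ A doubly logarithmic ratio for three groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
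One way to prepare for subpopulation shift is to train on several reweightings of the groups and keep all the models. We study how many training runs are needed before this collection contains an $\eps$-optimal model for every reweighting, relative to the size $\OPT_\eps$ of the smallest such collection. This is the performance ratio of Daskalakis, Diakonikolas and Yannakakis, who studied two objectives and asked what is achievable with three or more. For three groups, we give a deterministic algorithm that uses $O(\OPT_\eps\cdot(\log\log\frac1\eps)^6)$ runs, for any hypothesis class and any bounded loss. The algorithm and the benchmark have \emph{the same tolerance}. This matters because halving $\eps$ can multiply $\OPT_\eps$ by $\Omega(\log\frac1\eps)$. It follows that the best ratio for three groups is $(\log\log\frac1\eps)^{\Theta(1)}$. With four groups, the best ratio is already polynomial in $1/\eps$.
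\end{abstract}

\section{Introduction}

Many machine learning (ML) tasks require minimizing a weighted sum of losses before the weights are known. In multiple-source adaptation, the target is an unknown mixture of the sources, so one trains a model for many mixtures and selects among them later \cite{mansour}. In multi-objective planning, one computes a set of solutions that serves every linear preference \cite{roijers}. Approximate regularization paths are a third example \cite{giesen}. In each case, trying one weight vector costs a full training run.

A grid on the weights is often wasteful, because a handful of models may suffice for all of them. Daskalakis, Diakonikolas and Yannakakis \cite{ddy} therefore measured an algorithm by its \emph{performance ratio}: the number of runs it makes, divided by the number of models that the instance requires. For two objectives, they showed that the popular Chord algorithm has ratio $\Theta(\log\frac1\eps/\log\log\frac1\eps)$ and that every algorithm has ratio $\Omega(\log\log\frac1\eps)$. They left open which ratio is achievable in higher dimensions. We know of no published bound for three objectives that is subpolynomial in $1/\eps$.

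In this paper, we answer the question for three objectives and additive error, up to the exponent of $\log\log\frac1\eps$. Our contributions are the following.
\begin{enumerate}
\item We show how to reach excess risk $O(\eps)$ under every shift with $O(\OPT_\eps(\log\log\frac1\eps)^4)$ runs. The bound is linear in $\OPT_\eps$. Even one extra factor $\log\OPT_\eps$ would make the ratio logarithmic, because $\OPT_\eps$ can be polynomial in $1/\eps$.
\item We show how to go from excess risk $O(\eps)$ to excess risk $\eps$ while still competing with $\OPT_\eps$. Rescaling $\eps$ does not accomplish this (Example \ref{ex:slack}).
\item We conclude that the best ratio for three groups lies between $\Omega(\log\log\frac1\eps)$ and $O((\log\log\frac1\eps)^6)$ (see Section \ref{sec:best}).
\end{enumerate}
The main message is that, with three groups, not knowing which reweightings to train on costs almost nothing asymptotically. A simple construction shows that this is false for four.

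\section{Problem setup}

There are $k$ groups with distributions $P_1,\dots,P_k$, which may be empirical distributions, and a loss with values in $[0,1]$. Following Maity et al.\ \cite{maity}, we describe a model by its \textbf{risk profile} $r\in[0,1]^k$, the vector of its risks on the groups. Its risk under the mixture $\sum_a w_aP_a$ is $r(w)\triangleq\langle w,r\rangle$. The set $\cR$ of all risk profiles is unknown. We assume only that it is compact. The optimal risk
\[
f(w)\triangleq\min_{r\in\cR}r(w)
\]
is a concave function on the simplex $\Delta$ of weights. A training run is a \textbf{call} to an oracle that takes $w\in\Delta$ and returns a profile $r_w\in\cR$ with $r_w(w)=f(w)$. Ties may be broken adversarially. As in \cite{ddy}, we count only calls.

\begin{definition}[cover]
A profile $r$ \emph{$t$-covers} $w$ if $r(w)\le f(w)+t$. A set $S\subseteq\cR$ $t$-covers $B\subseteq\Delta$ if each point of $B$ is $t$-covered by a member of $S$. It is a \emph{$t$-cover} if it $t$-covers $\Delta$. The smallest size of an $\eps$-cover is $\OPT_\eps$.
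\end{definition}

By the minimax theorem, $S$ is an $\eps$-cover if and only if every profile is matched, up to $\eps$ in each coordinate, by a mixture of members of $S$. Thus covers are additive approximate convex Pareto sets. An algorithm must output an $\eps$-cover made of profiles that the oracle returned. Its ratio is the supremum over instances of its (expected) number of calls divided by $\OPT_\eps$. We write $\rho_k(\eps)$ for the infimum of the ratio over all algorithms.

Until Section \ref{sec:best}, $k=3$. We assume $\eps\le1/16$ and write
\[
N\triangleq\OPT_\eps,\qquad L\triangleq\log_2\log_2(1/\eps).
\]
We identify $\Delta$ with the triangle $\{(x,y):x,y\ge0,\ x+y\le1\}$. Profiles are then affine functions of $(x,y)$. They and their minima are $1$-Lipschitz in the $\ell_1$ norm.

\begin{definition}[flat and good sets]
A convex set $B\subseteq\Delta$ is \emph{$t$-flat} if $b\le f\le b+t$ on $B$ for some affine function $b$. It is \emph{good} if a single profile $\eps$-covers it. The \emph{sag} of a segment is $\sag[p,q]\triangleq f(\frac{p+q}2)-\frac12(f(p)+f(q))$.
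\end{definition}

Good sets are $\eps$-flat. A finite set of profiles divides $\Delta$ into convex polygons, called \emph{cells}, according to which profile is smallest. By Euler's formula, the subdivision induced by an optimal cover has $O(N)$ edges, and it can be refined to a triangulation $\cT^*$ with $O(N)$ good triangles. We use the following facts throughout. All proofs are in Appendix \ref{sec:proofs}.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The set of points that a profile $t$-covers is closed and convex.
\item The sags of non-overlapping subsegments of a segment $I$ sum to at most $\sag I$. If $I$ is $t$-flat, then $\sag I\le t$. The profile returned at the midpoint of $I$ $(2\sag I)$-covers $I$, so $I$ is $(2\sag I)$-flat.
\item Let $[w,q]$ be $t$-flat and let $p=(1-\theta)w+\theta q$ with $0\le\theta<1$. A profile that $s$-covers $p$ also $\frac{s+t}{1-\theta}$-covers $w$.
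\end{enumerate}
\end{lemma}

\section{Covering up to a constant multiple of the tolerance}\label{sec:coarse}

The algorithm stores profiles in a set $S$, which is initialized by one arbitrary call. We write $U\triangleq\min_{r\in S}r\ge f$. Unless stated otherwise, ``covered'' means covered by the current $S$. A \textbf{test} at $w$ is a call used only to compare $U(w)$ with $f(w)$, and its answer is discarded. The answers to all other calls are stored.

\subsection{Searching along lines and finding uncovered weights}

We begin with two tools. The first is a binary search on the logarithm of a distance.

\begin{lemma}\label{lem:ray}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Given a segment $[w,z]\subseteq\Delta$ and $t\ge\eps/16$, one can find with $O(L)$ calls a profile that $4t$-covers every $q\in[w,z]$ for which $[w,q]$ is $t$-flat.
\item Let $A$ be a constant. An $A\eps$-flat segment can be $(\eps/4)$-covered with $O(L)$ calls.
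\end{enumerate}
\end{lemma}

The second tool says that looking for uncovered weights costs a constant number of calls per stored profile. It relies on planarity.

\begin{lemma}\label{lem:loop}
Let $\proc{Fix}$ be a procedure that, given a point that is not $t$-covered, enlarges $S$ so that the point is $t$-covered. There is a loop that invokes $\proc{Fix}$ only at such points and has the following property. If the number of invocations is finite, then the loop stops with a $t$-cover $S$ after making at most $18|S|$ tests of its own.
\end{lemma}

It remains to design $\proc{Fix}$. Storing $r_w$ is not enough. By Lemma \ref{lem:basic}(c), a call near the center of a good triangle $O(\eps)$-covers all of it, but a call near its boundary may cover only a small part. We would like to move toward the center. The difficulty is that the triangle may be a long needle whose direction is unknown.

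\subsection{Following a slope instead of a direction}

The \emph{slice} at $x\in[0,1]$ is the vertical segment of $\Delta$ with abscissa $x$. For a slope $u\in\mathbb R$, let
\[
H_u(x)\triangleq\max_{0\le y\le1-x}\{f(x,y)-uy\}.
\]
This function is concave in $x$. The \emph{$u$-deficit} of a point $p=(x,y)$ is $H_u(x)-(f(p)-uy)\ge0$. Let $\proc{Spread}(p)$ apply Lemma \ref{lem:ray}(a) with $t=17\eps$ from $p$ toward both ends of its slice.

\begin{lemma}\label{lem:tiles}
The strip $[0,1]\times\mathbb R$ is a union of $O(N)$ closed rectangles $K\times V$ with $|K|>0$, called \emph{tiles}, that have the following properties.
\begin{enumerate}[label=(\alph*)]
\item For each $u\in V$, there is an affine function $G_u$ with $G_u-\eps\le H_u\le G_u$ on $K$.
\item Let $p$ and $q$ have abscissas $x_p,x_q\in K$. Suppose each has deficit at most $7\eps$ for some slope in $V$ (not necessarily the same slope), and
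\begin{equation}\label{eq:dominates}
|x_p-z|\le4|x_q-z|\quad\text{for both endpoints $z$ of $K$.}
\end{equation}
Then $\proc{Spread}(q)$ stores a profile that $308\eps$-covers $p$.
\end{enumerate}
\end{lemma}

The tiles come from the edges of an optimal subdivision, so the algorithm does not know them. Their advantage is that they are axis-parallel: to follow a needle, we keep $u$ fixed and vary $x$. The price is that each evaluation of $H_u$ is an optimization problem, and solving it by bisection would take order $\log\frac1\eps$ calls. We instead guess the answer from $U$. A wrong guess exposes an uncovered point, which we treat recursively.

Let $\tau\triangleq500\eps$, let $\Gamma_i\triangleq2^{-i}\mathbb Z\cap[0,1]$ be the grid of \emph{level} $i$, and let $D$ be the smallest power of two with $2^{-D}\le\eps$. The next two procedures invoke each other.

\paragraph{$\proc{Explore}(w,j)$.} The input is a level $1\le j\le D$ and a point $w=(x,y)$ with $x\in\Gamma_j$ that is not $\tau$-covered.
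\begin{enumerate}
\item Store $r_w$, let $u$ be its slope in $y$, and run $\proc{Spread}(w)$.
\item Set $\mathrm{lo}=0$ and $\mathrm{hi}=D$. While $\mathrm{hi}-\mathrm{lo}>1$, do the following with $i=(\mathrm{lo}+\mathrm{hi})/2$. If $i\ge j$, set $\mathrm{hi}=i$. Otherwise \emph{probe} level $i$, and set $\mathrm{hi}=i$ if the probe passes and $\mathrm{lo}=i$ if it fails.
\end{enumerate}
To probe level $i$, let $h=2^{-i}$ and let $c_i$ be a point of $\Gamma_i$ nearest to $x$. Compute $\widehat H(x')=\proc{Peak}(x',u,i)$ for every $x'\in\Gamma_i$ with $|x'-c_i|\le5h$. The probe passes if both $c_i\pm h$ lie in $[0,1]$ and
\[
\widehat H(c_i)-\tfrac12\big(\widehat H(c_i-h)+\widehat H(c_i+h)\big)\le2\eps.
\]

\paragraph{$\proc{Peak}(x',u,i)$.} All points below lie on the slice at $x'$.
\begin{enumerate}
\item Let $y_0$ maximize $U(x',y)-uy$, and let $[y_1,y_2]$ be the interval on which this function is within $\tau$ of its maximum. Test the points with ordinates $y_0,y_1,y_2$. If one of them, $p$, is not $\tau$-covered, run $\proc{Explore}(p,i)$ and repeat this step with the new $U$.
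\item Call the oracle at $2001$ equally spaced points of $[y_1,y_2]$, including the endpoints. Let $q$ be one with the largest value of $f-uy$. Run $\proc{Spread}(q)$ and return this value.
\end{enumerate}

\medskip
Finally, we run the loop of Lemma \ref{lem:loop} with $t=502\eps$. Its procedure $\proc{Fix}(w)$ rounds the abscissa of $w$ down to $\Gamma_D$ and runs $\proc{Explore}$ at the rounded point with $j=D$.

\begin{theorem}\label{thm:coarse}
This algorithm finds a $502\eps$-cover with $O(NL^4)$ calls. From this cover, one obtains without further calls a triangulation of $\Delta$ into $O(N)$ triangles that are $1005\eps$-flat.
\end{theorem}

The algorithm never uses the outcome of the binary search in $\proc{Explore}$. Its purpose is to place runs of $\proc{Spread}$ at the right distances. Two features keep the recursion small. All invocations use the same search tree on the levels, and a nested invocation probes only levels coarser than the one that created it.

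\section{Covering at the exact tolerance}\label{sec:fine}

\subsection{A constant factor in the tolerance is not harmless}

It is tempting to finish by applying Theorem \ref{thm:coarse} with $\eps/502$. The resulting guarantee involves $\OPT_{\eps/502}$, which can be much larger than $\OPT_\eps$.

\begin{example}\label{ex:slack}
Let $n=\lfloor\log_8(1/\eps)\rfloor$. Let $\cR$ consist of the constant $\eps$ and the profiles $r_i(x,y)=8^{-i}x+8^{i-n}y$ for $0\le i\le n$. The constant is an $\eps$-cover, so $\OPT_\eps=1$. At the point $\frac\eps8(8^i,8^{n-i})$, the profile $r_i$ has risk $\eps/4$ and every other profile has risk at least $\eps$. Hence $\OPT_{\eps/2}\ge n+1$.
\end{example}

So we cannot afford to learn $f$ to accuracy $\eps/2$, even on a good triangle. We must cover good sets that have no margin to spare, and we do not know where they are.

\subsection{Refining a flat triangulation}

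In this subsection, $A\ge1$ is a constant and $\cT$ is a known triangulation of $\Delta$ into $m$ triangles that are $A\eps$-flat. We want to work in each triangle separately. The overlay of $\cT$ and $\cT^*$ may have order $mN$ pieces, but most of them can be merged.

\begin{lemma}\label{lem:overlay}
Every triangle of $\cT$ can be written as a union of good triangles in such a way that $O(N+m)$ good triangles are used in total.
\end{lemma}

Fix $Q\in\cT$ with barycentric coordinates $\beta_1,\beta_2,\beta_3$, and let $\mu_i\triangleq\beta_i+\eps$. On the points of the plane where all $\mu_i$ are positive, we use Thompson's metric \cite{thompson}
\[
d(p,p')\triangleq\max_i\big|\ln\mu_i(p)-\ln\mu_i(p')\big|.
\]
Define the constant $\gamma$ by $e^\gamma=1+\frac1{16(A+1)}$, and call $p$ and $p'$ \emph{close} if $d(p,p')\le\gamma$. Closeness is a system of linear inequalities in $(p,p')$, so it is preserved under convex combinations of pairs. A convex polygon $B\subseteq Q$ is \emph{thin} if each of its points is close to a point of $\partial B$. Boundaries are taken in the plane, so segments and points are thin.

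\begin{lemma}\label{lem:cover}
There is a procedure $\proc{Cover}(B)$ that takes a convex polygon $B\subseteq Q$ with at most nine sides and makes $O(L^2)$ calls. If $B$ is good or thin, then $B$ is $\eps$-covered afterwards.
\end{lemma}

The reason no margin is needed is simple. If $r^*$ covers $B$ and $p\in B$, then $r_p(p)\le r^*(p)$. So $r_p$ is at least as good as the unknown $r^*$ on a half-plane containing $p$, and a cutting-plane method applies.

We next specify the polygons to try. The three functions $\omega_{12},\omega_{23},\omega_{31}$ given by $\omega_{ij}\triangleq\ln(\mu_i/\mu_j)$ sum to zero, and their level sets are lines. Let $\eta>0$ be a small constant, fixed in the proof of Lemma \ref{lem:windows}. Let $\bar s=O(L)$ be the least nonnegative integer with $\eta2^{\bar s}>\ln(1+1/\eps)$, so that $|\omega_{ij}|<\eta2^{\bar s}$ on $Q$. A \emph{dyadic interval} has the form $[n\eta2^s,(n+1)\eta2^s]$ with $n\in\mathbb Z$ and $s\in\{0,\dots,\bar s\}$.

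\begin{definition}[window]
A \emph{window} of $Q$ is a set $\{p\in Q:\omega_{ij}(p)\in I_{ij}\text{ for }ij=12,23,31\}$, where the $I_{ij}$ are dyadic intervals and the two longest have equal length.
\end{definition}

A nonempty window is a convex polygon with at most nine sides. Each point of $Q$ lies in $O(L^2)$ windows.

\begin{lemma}\label{lem:windows}
Every good triangle in $Q$ is contained in a union of $O(L^2)$ windows, each of which is good or thin.
\end{lemma}

We now run the loop of Lemma \ref{lem:loop} afresh with $t=\eps$. This time, $\proc{Fix}(w)$ picks a triangle $Q\in\cT$ containing $w$ and runs $\proc{Cover}$ on every window of $Q$ that contains $w$.

\begin{theorem}\label{thm:fine}
Given $\cT$, this algorithm finds an $\eps$-cover with $O((N+m)L^6)$ calls.
\end{theorem}

\subsection{What is the best ratio?}\label{sec:best}

Applying Theorem \ref{thm:fine} with $A=1005$ to the triangulation of Theorem \ref{thm:coarse} gives our main result.

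\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, for every compact $\cR\subseteq[0,1]^3$ and every $0<\eps\le1/16$, finds an $\eps$-cover with $O\big(\OPT_\eps\cdot(\log\log\frac1\eps)^6\big)$ calls. It does not need to know $\OPT_\eps$.
\end{theorem}

The next two lower bounds put the theorem in context. The first is essentially that of \cite{ddy}, and we include a short proof for our error measure. The second uses the familiar four-dimensional polytope whose number of facets is quadratic in its number of vertices.

\begin{proposition}\label{prop:lower}
As $\eps\to0$, we have $\rho_k(\eps)=\Omega(\log\log\frac1\eps)$ for $k\ge2$, and $\rho_k(\eps)=\Omega(\eps^{-1/2})$ for $k\ge4$.
\end{proposition}

\begin{corollary}
We have $\rho_3(\eps)=(\log\log\frac1\eps)^{\Theta(1)}$. Three is the largest number of groups for which the best ratio is subpolynomial in $1/\eps$.
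\end{corollary}

\begin{remark}
The triangulation in Theorem \ref{thm:coarse} is found by an exact minimization that makes no calls but may be slow. One can instead triangulate the cells of the $502\eps$-cover. This gives $m=O(NL^4)$ and raises the exponent in Theorem \ref{thm:main} from $6$ to $10$.
\end{remark}

\subsection{Related work}

Most work on approximating trade-offs bounds the cost in terms of $\eps$ and the range of the objectives. This includes the existence of small approximate Pareto sets \cite{py,compton}, the analysis of sandwich algorithms \cite{rote}, and approximate regularization paths \cite{giesen}. Diakonikolas and Yannakakis \cite{dy} compare the size of the \emph{output} with $\OPT_\eps$, but allow many more calls. Adaptive algorithms for several objectives appear in \cite{roijers,helfrich,nemesch}. Testing the vertices of the current subdivision, as we do in Lemma \ref{lem:loop}, is standard in this line of work. Exact reconstruction of a polytope by probing \cite{dey} has a cost governed by its number of faces, which may be arbitrarily larger than $\OPT_\eps$.

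The closest work is \cite{ddy}, which introduced the performance ratio and raised the question studied here. There are three differences. (i) They treat two objectives, so their weights form an interval and no direction has to be found. (ii) Their worst-case upper bound is nearly logarithmic, while ours is polynomial in $\log\log\frac1\eps$. (iii) They measure error by ratio distance and by Euclidean Hausdorff distance. We measure excess risk, which is the $\ell_\infty$ analogue of the latter.

Several of our tools are classical. Lemma \ref{lem:tiles} is a quantitative relative of the rectilinear layouts of planar graphs \cite{rt}. Binary search over the levels of a dyadic grid is familiar from integer data structures \cite{willard}. $\proc{Cover}$ is a centerpoint cutting-plane method, and Lemma \ref{lem:windows} is a Whitney-type decomposition.

\section{Summary and discussion}

We studied the number of reweighted training runs needed to serve every subpopulation shift. With three groups, it exceeds the number of models that must be kept by a factor $(\log\log\frac1\eps)^{O(1)}$, and a factor $\log\log\frac1\eps$ is unavoidable. We have not determined the exponent, which lies between $1$ and $6$. Our constants are large, and we assume exact training. We also do not treat multiplicative error for objectives with an exponentially large range.

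\begin{thebibliography}{99}\small
\bibitem{compton} S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian, and N.~Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.
\bibitem{ddy} C.~Daskalakis, I.~Diakonikolas, and M.~Yannakakis. How good is the Chord algorithm? \emph{SIAM J.\ Comput.}, 45(3), 2016. Preliminary version in \emph{SODA}, 2010.
\bibitem{dy} I.~Diakonikolas and M.~Yannakakis. Succinct approximate convex Pareto curves. In \emph{SODA}, 2008.
\bibitem{dey} D.~Dobkin, H.~Edelsbrunner, and C.~K. Yap. Probing convex polytopes. In \emph{STOC}, 1986.
\bibitem{giesen} J.~Giesen, J.~M\"uller, S.~Laue, and S.~Swiercy. Approximating concavely parameterized optimization problems. In \emph{NeurIPS}, 2012.
\bibitem{helfrich} S.~Helfrich, S.~Ruzika, and C.~Thielen. Efficiently constructing convex approximation sets in multiobjective optimization problems. arXiv:2305.15166, 2023.
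\bibitem{maity} S.~Maity, D.~Mukherjee, M.~Yurochkin, and Y.~Sun.Does enforcing fairness mitigate biases caused by subpopulation shift? In \emph{NeurIPS}, 2021.
\bibitem{mansour} Y.~Mansour, M.~Mohri, J.~Ro, A.~T. Suresh, and K.~Wu. A theory of multiple-source adaptation with limited target labeled data. In \emph{AISTATS}, 2021.
\bibitem{matousek} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem{nemesch} L.~Nemesch, S.~Ruzika, C.~Thielen, and A.~Wittmann. An adaptive algorithm for the approximation of general linear-parametric optimization problems. arXiv:2606.17552, 2026.
\bibitem{py} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}, 2000.
\bibitem{roijers} D.~M. Roijers, S.~Whiteson, and F.~A. Oliehoek. Computing convex coverage sets for faster multi-objective coordination. \emph{J.\ Artif.\ Intell.\ Res.}, 52, 2015.
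\bibitem{rt} P.~Rosenstiehl and R.~E. Tarjan. Rectilinear planar layouts and bipolar orientations of planar graphs. \emph{Discrete Comput.\ Geom.}, 1, 1986.
\bibitem{rote} G.~Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing}, 48, 1992.
\bibitem{thompson} A.~C. Thompson. On certain contraction mappings in a partially ordered vector space. \emph{Proc.\ Amer.\ Math.\ Soc.}, 14, 1963.
\bibitem{willard} D.~E. Willard. Log-logarithmic worst-case range queries are possible in space $\Theta(N)$. \emph{Inform.\ Process.\ Lett.}, 17, 1983.
\end{thebibliography}

\appendix
\section{Supplementary proofs}\label{sec:proofs}

\subsection{Basic tools}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) The function $r-f$ is continuous and convex.

(b) Along a line, $-f''$ is a nonnegative measure and $\sag I=\frac12\int_I\operatorname{dist}(\cdot,\text{ends of }I)\,d(-f'')$. This gives the first claim. The second is immediate. If $r$ is returned at the midpoint, then the values of $r-f$ at the two ends are nonnegative and sum to $2\sag I$. Now apply (a).

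(c) Let $b$ witness flatness. The affine function $r-b$ is nonnegative at $q$ and at most $s+t$ at $p$. Hence $(r-f)(w)\le(r-b)(w)\le(s+t)/(1-\theta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ray}]
(a) Let $I_i=[w,w+2^{-i}(z-w)]$. Its sag is nonincreasing in $i$ and at most $2^{-i}$. Binary search therefore finds the least $i\ge0$ with $\sag I_i\le t$ in $O(L)$ calls. Take the profile returned at the midpoint $p$ of $I_i$. It $2t$-covers $I_i$.

If $q\notin I_i$ and $[w,q]$ is $t$-flat, then $q\in I_{i-1}$, because $\sag I_{i-1}>t$. So $p$ is a convex combination of $q$ and $w$ with weight at least $1/4$ on $q$. By Lemma \ref{lem:basic}(c), $r_p$ $4t$-covers $q$.

(b) Let $t=\eps/16$. For the analysis, cut the segment greedily into pieces of sag $t/2$, the last possibly smaller. By Lemma \ref{lem:basic}(b), there are at most $32A+1$ pieces, and each is $t$-flat.

Keep a separate list of profiles, initially containing any one. In each round, call the oracle at the ends of the segment and at the breakpoints of the minimum of the list along it. If the list $4t$-covers all these points, then it $4t$-covers the segment by Lemma \ref{lem:basic}(a). Otherwise, apply (a) from an uncovered point toward both ends, and add the two profiles to the list. The piece containing that point becomes entirely $4t$-covered. So there are $O(1)$ rounds of $O(L)$ calls.
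\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loop}]
The cell of $r\in S$ is $\{w\in\Delta:r(w)=U(w)\}$. We mark $r$ as finished once it is known to $t$-cover its cell. Cells only shrink, so marks remain valid. The loop stops when all two-dimensional cells are finished, and then $S$ is a $t$-cover.

The two-dimensional cells meet edge to edge, and their adjacency graph is simple and planar. So if any are unfinished, then some unfinished cell shares an edge with at most five other unfinished ones. Select it. At most three more of its edges lie on $\partial\Delta$, and the rest lie on finished cells. Thus at most $16$ of its vertices are not yet known to be $t$-covered.

Test these vertices one at a time, invoking $\proc{Fix}$ at any that is not $t$-covered. Each newly stored profile cuts the selected cell by a half-plane, which creates at most two new vertices. Treat those in the same way. When all current vertices are known to be $t$-covered, mark the cell, as Lemma \ref{lem:basic}(a) permits. Each profile is selected at most once and stored once, so there are at most $16|S|+2|S|$ tests.
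\end{proof}

\subsection{The first stage}

\begin{proof}[Proof of Lemma \ref{lem:tiles}]
Let $g$ be the minimum of the profiles in an optimal cover, so that $f\le g\le f+\eps$. Consider a nonvertical edge of its subdivision. Let $K$ be the projection of the edge to the $x$-axis, and let $e(x)$ be its point with abscissa $x$. Let $u_+$ and $u_-$ be the slopes in $y$ of $g$ on the cells below and above the edge. For a boundary edge, the missing value is $u_+=+\infty$ or $u_-=-\infty$.

By concavity, if $x\in K$ and $u_-\le u\le u_+$, then $e(x)$ maximizes $g-uy$ on its slice. Let $G_u(x)$ be the maximum. It is affine on $K$, and it satisfies (a).

Suppose $x$ is not the abscissa of a vertex, and let $u$ be any slope. Then $g-uy$ has a maximizer on the slice at $x$ that lies in the relative interior of an edge, and $u_-\le u\le u_+$ for that edge. The rectangles $K\times[u_-,u_+]$ are closed and finite in number, so they cover the whole strip. For a boundary edge, this rectangle is a tile. For an interior edge, we split it at $\bar u=(u_-+u_+)/2$ into two tiles.

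We turn to (b). For $u\in V$ and points of $\Delta$ with abscissa in $K$, define
\[
\delta_u(x,y)\triangleq G_u(x)+uy-g(x,y).
\]
This function is convex and nonnegative, and it vanishes on the edge. It exceeds the $u$-deficit by at most $\eps$. Any segment on which $\delta_u\le t$ is $(t+\eps)$-flat.

\emph{Claim.} If $p_1,p_2$ lie on one slice, $u_1,u_2\in V$, and $\delta_{u_i}(p_i)\le8\eps$ for $i=1,2$, then $[p_1,p_2]$ is $17\eps$-flat.

If both points are weakly on the same side of the edge, let $p_1$ be the farther one. Then $\delta_{u_1}\le8\eps$ on the segment from the edge to $p_1$, which contains $p_2$.

Otherwise the edge is interior. By symmetry, assume $V=[\bar u,u_+]$, and label the points so that $p_1$ is above the edge, at vertical distance $o$. We have $\delta_{u_1}(p_1)\ge(u_1-u_-)o$ and
\[
u_2-u_1\le u_+-\bar u=\bar u-u_-\le u_1-u_-.
\]
Hence $\delta_{u_2}(p_1)=\delta_{u_1}(p_1)+(u_2-u_1)o\le16\eps$. So $\delta_{u_2}\le16\eps$ on $[p_1,p_2]$, which proves the claim.

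Now let $p,q$ be as in (b), with $\delta_u(p)\le8\eps$. If $x_p=x_q$, the claim and Lemma \ref{lem:ray}(a) show that $\proc{Spread}(q)$ $68\eps$-covers $p$. Otherwise, let $z$ be the endpoint of $K$ such that $x_q$ lies between $x_p$ and $z$. On the segment $[p,e(z)]$ we have $\delta_u\le8\eps$, so it is $9\eps$-flat. Let $p'$ be its point with abscissa $x_q$. By the claim, $\proc{Spread}(q)$ stores a profile that $68\eps$-covers $p'$. By \eqref{eq:dominates}, $p'$ puts weight at least $1/4$ on $p$. Lemma \ref{lem:basic}(c) now gives the tolerance $4(68+9)\eps=308\eps$ at $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coarse}]
The function $U-f$ is $2$-Lipschitz, and rounding moves a point by at most $\eps$. So $\proc{Fix}(w)$ invokes $\proc{Explore}$ at a point that is not $\tau$-covered, and $w$ is $2\eps$-covered afterwards. Each invocation of $\proc{Explore}$ immediately stores the profile at its own point. Hence these points are pairwise more than $\tau/2$ apart, there are finitely many invocations, and the algorithm terminates.

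\textbf{Step 1: the point found by $\proc{Peak}$ has $u$-deficit at most $\eps$.}
Consider the last pass through step 1 of $\proc{Peak}$. Let $M$ be the maximum of $U-uy$ on the slice, and let $\varphi(y)=f(x',y)-uy$. Then $\varphi(y_0)\ge M-\tau$, while $\varphi<M-\tau$ outside $[y_1,y_2]$. So $\varphi$ is maximized in $[y_1,y_2]$.

Both endpoints are $\tau$-covered, so $M-2\tau\le\varphi\le M$ on this interval. Move from a maximizer toward the farther endpoint. We meet one of the $2001$ points within a fraction $1/1000$ of the way. By concavity, $\varphi$ drops by at most $2\tau/1000=\eps$. In particular, $H_u-\eps\le\widehat H\le H_u$.

\textbf{Step 2: each invocation is tied to an end of a tile.}
Consider an invocation $\proc{Explore}(w,j)$ with abscissa $x$ and slope $u$. Since $f\le r_w$ with equality at $w$, the $u$-deficit of $w$ is zero. Let $a$ be the final value of $\mathrm{hi}$, so that $1\le a\le j$, and let $h=2^{-a}$. Put $c=c_a$ if $a<j$, and $c=x$ if $a=j$. Choose a tile $K\times V$ containing $(c,u)$. We prove two facts.
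\begin{enumerate}[label=(\roman*)]
\item There is a point $p$ on the slice at $c$, with $u$-deficit at most $7\eps$, such that any profile that $308\eps$-covers $p$ also $\tau$-covers $w$.
\item Some endpoint of $K$ is within $3h$ of $x$.
\end{enumerate}

For (i), take $p=w$ if $a=j$. Otherwise the probe of level $a$ passed, so $H_u$ has sag at most $3\eps$ on $[c-h,c+h]$. As in Lemma \ref{lem:basic}(b), a tangent $\ell$ to $H_u$ at $c$ satisfies $\ell-6\eps\le H_u\le\ell$ on this interval. Let $q$ be the point found by $\proc{Peak}$ on the slice at $c\pm h$, with the sign chosen so that $c$ lies between $x$ and $c\pm h$.

The concave function $f-uy-\ell$ is at most $0$ on $[w,q]$ and at least $-7\eps$ at both ends. So $[w,q]$ is $7\eps$-flat, and its point $p$ with abscissa $c$ has $u$-deficit at most $7\eps$. Since $|x-c|\le h/2$, the point $p$ puts weight at least $2/3$ on $w$. Lemma \ref{lem:basic}(c) gives (i), because $\frac32(308+7)<500$.

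For (ii), suppose that no endpoint is that near. Then $K\supseteq[x-3h,x+3h]$. This forces $a\ge2$, so level $a-1$ was probed and failed. But the three abscissas that decide this probe lie in $[x-3h,x+3h]$. There $G_u-2\eps\le\widehat H\le G_u$ by Step 1 and Lemma \ref{lem:tiles}(a). So the probe passed, a contradiction.

\textbf{Step 3: the invocations fall into $O(NL)$ classes.}
Let $\lambda_K$ be the least level with $2^{-\lambda_K}\le|K|/4$. We give each invocation a \emph{target}. It consists of the tile, a type, a point $z\in K$, and a level $\lambda$ with $1\le\lambda\le a$.
\begin{itemize}
\item \emph{Long type:} $a\ge\lambda_K$. Here $z$ is an endpoint as in (ii), and $\lambda=\lambda_K$.
\item \emph{Short type:} $a<\lambda_K$. Here $z=c$, and $\lambda$ is the least positive level with $z\in\Gamma_\lambda$.
\end{itemize}
For the short type, $z$ lies in $K\cap\Gamma_{\lambda_K}$, which has at most nine points. So there are $O(N)$ targets.

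Say that the binary search \emph{visits} first $D$ and then the successive values of $i$, whether or not they are probed. It visits $a$. It sets $\mathrm{lo}$ at the visited levels below $a$, and it sets $\mathrm{hi}$ at the others. Let $\nu$ be the first visited level in $[\lambda,a]$. Let $\Pi(\lambda)$ be the sequence of levels visited by a search that ends at $\lambda$. It has $1+\log_2D=O(L)$ terms. Every level visited before $\nu$ is below $\lambda$ or above $a$, so both searches treat it alike. Therefore
\begin{equation}\label{eq:prefix}
\text{the levels visited up to and including $\nu$ form a prefix of $\Pi(\lambda)$.}
\end{equation}
The \emph{class} of the invocation is its target together with $\nu$. By \eqref{eq:prefix}, there are $O(NL)$ classes.

\textbf{Step 4: each class has $O(L)$ members.}
Fix a class and write $h_\nu=2^{-\nu}$. Every member has $\nu\le a\le j$.

First consider the members with $\nu=j$. For them, $c=x\in\Gamma_\nu$ and $|x-z|\le3h_\nu$, which leaves at most seven values of $x$. Two such members cannot share a value. Indeed, the earlier one runs $\proc{Spread}$ at its point before any other invocation starts. By Lemma \ref{lem:tiles}(b), the point of the later one would then be $308\eps$-covered.

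Now consider the members with $\nu<j$. They all probe level $\nu$. We claim that \emph{once one of them completes this probe, no further member can start}.

For the short type, $z\in\Gamma_\nu$ and $|x-z|\le h_\nu/2$, so the probe includes the slice at $x'=z$. Every member has $c=z$.

For the long type, let $x'\in K\cap\Gamma_\nu$ satisfy $h_\nu\le|x'-z|<2h_\nu\le|K|/2$. By (ii), $|c_\nu-z|\le3.5h_\nu$. So $|x'-c_\nu|\le5h_\nu$, and the probe includes the slice at $x'$. Also by (ii), every member has $|c-z|\le3.5h_\nu$.

For both types, the probe runs $\proc{Spread}$ at a point $q$ on the slice at $x'\in K$ whose deficit is at most $\eps$ for a slope in $V$. Condition \eqref{eq:dominates} holds with $x_q=x'$ and with $x_p$ equal to the value $c$ of any member. By Lemma \ref{lem:tiles}(b) and (i), the point $w$ of every member is then $\tau$-covered. This proves the claim.

List the members with $\nu<j$ as $E_1,\dots,E_n$ in order of their start. By the claim, $E_{s+1}$ starts before $E_s$ completes its probe of level $\nu$. So $E_{s+1}$ is nested inside a probe by $E_s$ of some level $i_s$, and $i_s\in\Pi(\lambda)$ by \eqref{eq:prefix}. Every invocation nested inside that probe has parameter $j\le i_s$, so it probes only levels below $i_s$. Hence $i_1>i_2>\dots>i_{n-1}$, and $n=O(L)$.

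\textbf{Step 5: the count.}
There are $O(NL^2)$ invocations of $\proc{Explore}$. Charge each repetition of step 1 of $\proc{Peak}$ to the invocation that caused it. Then each invocation accounts for $O(L)$ probes of $O(L)$ calls each. With Lemma \ref{lem:loop}, the total is $O(NL^4)$.

At the end, $f\le U\le f+502\eps$. Consider the triangulations of $\Delta$ such that, on each triangle, $b\le U\le b+503\eps$ for some affine $b$. Choose one with the fewest triangles. This needs no calls, since $U$ is known. The triangulation $\cT^*$ qualifies, so the chosen one has $O(N)$ triangles. Each of them is $1005\eps$-flat.
\end{proof}

\subsection{The second stage}

\begin{proof}[Proof of Lemma \ref{lem:overlay}]
A \emph{piece} is an intersection $T\cap Q$ with nonempty interior, where $T\in\cT^*$ and $Q\in\cT$. Pieces are good polygons with at most six sides, and each $Q$ is the union of its pieces. We keep $O(N+m)$ pieces and cover the others by $O(1)$ good quadrilaterals inside each $Q$. Triangulating these polygons then proves the lemma.

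\textbf{Pieces that contain a vertex.}
Let $v$ be a vertex of either triangulation. The triangles of $\cT^*$ that contain $v$ divide its neighborhood into sectors, and so do those of $\cT$. Pieces containing $v$ correspond to overlapping pairs of sectors, so there are at most as many as the two numbers of sectors combined. Summing over $v$ gives $O(N+m)$ pieces, which we keep.

\textbf{Hexagons.}
In any other piece, every vertex is a transversal crossing of a side of $T$ with a side of $Q$. So the sides of the piece alternate between $\partial T$ and $\partial Q$, and the piece is a hexagon or a quadrilateral. Removing a hexagon from $Q$ leaves three corner triangles, each meeting only two sides of $Q$. So $Q$ has at most one hexagon, which we keep.

\textbf{Quadrilaterals with a bent chord.}
A quadrilateral lies between two \emph{chords} of $Q$. These are parts of edges of $\cT^*$, and they cut off the same corner of $Q$. Call a chord \emph{bent} if its sag exceeds $\eps/4$. An edge of $\cT^*$ has sag at most $\eps$, so it contains at most three bent chords by Lemma \ref{lem:basic}(b). Each chord bounds at most two pieces. We keep these $O(N)$ quadrilaterals.

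\textbf{The remaining quadrilaterals.}
Fix $Q$ and one of its corners, and let $b\le f\le b+A\eps$ on $Q$. Use affine coordinates in which the corner is $(0,0)$ and the other vertices are $(1,0)$ and $(0,1)$. Each chord of a remaining quadrilateral at this corner joins some $(s,0)$ to some $(0,t)$. The chords do not cross, so they are linearly ordered, with both $s$ and $t$ increasing.

Let $\kappa=1/(12(A+1))$. Color the chords so that, for two chords of the same color, the values of $s$ and of $t$ differ by at most $\kappa$, and the values of $f-b$ at corresponding endpoints differ by at most $\eps/4$. Rounding these four numbers shows that $O(1)$ colors suffice.

We claim that the quadrilateral between an inner chord $(s,t)$ and an outer chord $(s',t')$ of the same color is good. Let $r$ be returned at the midpoint of one of them, and let $\psi=r-b$. The values $\psi_0,\psi_1,\psi_2$ of $\psi$ at $(0,0),(1,0),(0,1)$ are nonnegative. The chosen chord is not bent, so $r-f\le\eps/2$ and $\psi\le(A+1)\eps$ at its endpoints.
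\begin{itemize}
\item If $\min(s',t')\le2/3$, choose the outer chord. Then $\psi_0\le3(A+1)\eps$. Moving an endpoint to the inner chord increases $\psi$ by at most $\kappa\psi_0\le\eps/4$.
\item Otherwise $s,t\ge1/3$, and we choose the inner chord. Then $\psi_1,\psi_2\le3(A+1)\eps$. Moving an endpoint to the outer chord increases $\psi$ by at most $\kappa\max(\psi_1,\psi_2)\le\eps/4$.
\end{itemize}
In both cases, $r-f=\psi-(f-b)\le\eps/2+\eps/4+\eps/4$ at the endpoints of the other chord. Lemma \ref{lem:basic}(a) proves the claim.

For each color, take the quadrilateral between its first and last chords. These contain every remaining piece at this corner, except those whose inner chord is the last of its color. There are $O(1)$ exceptions, which we keep.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
We first show that
\begin{equation}\label{eq:stable}
\text{if $p,p'\in Q$ are close and $r$ $(\eps/4)$-covers $p$, then $r$ $\eps$-covers $p'$.}
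\end{equation}
Let $b\le f\le b+A\eps$ on $Q$. For any profile $r'$, we can write $\psi=r'-b=\sum_i\psi_i\beta_i$ with $0\le\psi_i\le A+1$. Closeness gives $\beta_i(p')-\beta_i(p)\le(e^\gamma-1)(\beta_i(p)+\eps)$. So whenever $\psi(p)\le(A+1)\eps$,
\[
\psi(p')-\psi(p)\le(e^\gamma-1)\cdot4(A+1)\eps=\eps/4.
\]
Taking $r'=r$ gives $(r-b)(p')\le(r-b)(p)+\eps/4$. Taking $r'=r_{p'}$ and exchanging the two points gives $(f-b)(p)\le(f-b)(p')+\eps/4$. Thus $(r-f)(p')\le3\eps/4$, which proves \eqref{eq:stable}.

We also use the centerpoint theorem \cite[Section 1.4]{matousek}. It states that every finite nonempty $X\subset\mathbb R^2$ has a point $p\in\conv X$ such that each closed half-plane containing $p$ contains at least $|X|/3$ points of $X$.

\textbf{The procedure.}
First, $(\eps/4)$-cover the sides of $B$ by Lemma \ref{lem:ray}(b). By \eqref{eq:stable}, this suffices if $B$ is thin. Stop if $B$ has empty interior.

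Next, choose $X\subseteq B$ so that every point of $B$ is close to a point of $X$. Rounding the three numbers $\ln\mu_i$ shows that $O(\log^3\frac1\eps)$ points suffice. While $X$ is nonempty, do the following.
\begin{enumerate}
\item Call the oracle at a centerpoint $p$ of $X$. In this round, a point is \emph{missed} if $r_p$ does not $\eps$-cover it.
\item Let $Z$ contain the missed vertices of $B$. On each side with exactly one missed end, find a missed point that is close to a point of that side that is not missed, and add it to $Z$.
\item Let $C=\conv Z$, and $(\eps/4)$-cover $\partial C$ by Lemma \ref{lem:ray}(b).
\item If $|X\cap C|>\frac23|X|$, give up. Otherwise replace $X$ by $X\cap C$.
\end{enumerate}
Each $\ln\mu_i$ is monotone along a side and varies by $O(\log\frac1\eps)$. So the side has a subdivision by $O(\log\frac1\eps)$ points in which consecutive points are close, and step 2 is a binary search with $O(L)$ calls. We have $|Z|\le18$, so step 3 also takes $O(L)$ calls. There are $O(L)$ rounds, for a total of $O(L^2)$ calls.

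\textbf{Every missed point of $B$ is close to a point of $C$.}
The points that are not missed form a compact convex set. Hence a side with no missed end has no missed point. A side with two missed ends lies in $C$. On any other side, the missed points form a segment at one end, and each of them lies in $C$ or is close to the point found in step 2.

If an interior point $w$ is missed, then some line through $w$ avoids all the points that are not missed. So $w$ is a convex combination of two missed points of $\partial B$. Closeness is preserved under convex combinations, so $w$ is close to a point of $C$.

\textbf{Correctness when $B$ is good.}
Let $r^*$ $\eps$-cover $B$. Every missed point of $B$ satisfies $r_p>r^*$, so $C\subseteq\{r_p>r^*\}$. This set is empty or an open half-plane, and it does not contain $p$. Hence $|X\cap C|\le\frac23|X|$. So the procedure never gives up, and $X$ becomes empty.

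Let $w\in B$, and let $\xi$ be a point of the initial $X$ that is close to $w$. Consider the round in which $\xi$ is removed. If $w$ is not missed in that round, we are done. Otherwise $w$ is close to some $\zeta\in C$, while $\xi\notin C$. The segment $[\zeta,\xi]$ contains a point of $\partial C$, and that point is close to $w$. By step 3 and \eqref{eq:stable}, $w$ is $\eps$-covered.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:windows}]
Choose constants $\eta>0$ small and $M$ large, depending only on $\gamma$, so that
\begin{equation}\label{eq:eta}
e^{\gamma}e^{-\eta}(1-2e^{-M})>e^{\eta}+2e^{-M}.
\end{equation}
Let $T\subseteq Q$ be a good triangle. Every affine function is a linear combination of $\mu_1,\mu_2,\mu_3$. So $T$ is defined by three inequalities of the form $\sum_i\alpha_i\mu_i\ge0$. For each inequality and each pair $ij$ with $\alpha_i\alpha_j\ne0$, mark the value of $\omega_{ij}$ at which $|\alpha_i|\mu_i=|\alpha_j|\mu_j$.

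For each pair $ij$, start from the two dyadic intervals of length $\eta2^{\bar s}$ that meet at $0$. Repeatedly bisect any interval that is longer than $\eta$ and at distance less than $M$ from a mark. Only $O(1)$ intervals of each length are bisected, so $O(L)$ intervals remain.

The endpoints of these intervals define $O(L)$ lines in the plane, whose arrangement has $O(L^2)$ faces. So $T$ is covered by $O(L^2)$ polygons $B=\{p\in Q:\omega_{ij}(p)\in I_{ij}\text{ for all }ij\}$ that meet $T$, where each $I_{ij}$ is a remaining interval. If $B\subseteq T$, then $B$ is good. We show that $B$ is thin otherwise.

In that case, one of the three forms $\sum_i\alpha_i\mu_i$ vanishes at some $p_0\in B$. It has coefficients of both signs, so one sign occurs exactly once, say at index $i$. Define
\[
\sigma\triangleq\sum_{j\ne i}\frac{|\alpha_j|\mu_j}{|\alpha_i|\mu_i},\qquad\text{so that }\sigma(p_0)=1.
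\]
Consider a nonzero term of this sum. If its interval has length $\eta$, then the term varies by a factor at most $e^\eta$ on $B$. Otherwise its interval is at distance at least $M$ from the mark. The term is at most $1$ at $p_0$, so it is then at most $e^{-M}$ throughout $B$. Therefore
\[
e^{-\eta}(1-2e^{-M})\le\sigma\le e^\eta+2e^{-M}\quad\text{on }B.
\]
Given $p\in B$, multiply $\mu_i(p)$ by $e^{-\gamma}$ and then rescale all three coordinates to restore their sum. The resulting point $p'$ is close to $p$, and $\sigma(p')=e^\gamma\sigma(p)$. By \eqref{eq:eta}, $p'\notin B$. So $[p,p']$ contains a point of $\partial B$ that is close to $p$, and $B$ is thin.

Finally, the three functions $\omega_{ij}$ sum to zero. So on $B$, the function with the longest interval varies by at most twice the second largest length. Splitting the longest interval into dyadic intervals of that length expresses $B$ as a union of $O(1)$ windows. A convex polygon inside a good polygon is good, and one inside a thin polygon is thin.
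\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fine}]
By Lemmas \ref{lem:overlay} and \ref{lem:windows}, each $Q\in\cT$ is a union of windows of $Q$ that are good or thin, and $O((N+m)L^2)$ windows suffice in total. Call these windows special.

When $\proc{Fix}(w)$ picks $Q$, some special window of $Q$ contains $w$. That window is not entirely $\eps$-covered beforehand, and by Lemma \ref{lem:cover} it is afterwards. So $\proc{Fix}$ meets the requirement of Lemma \ref{lem:loop}, and it is invoked $O((N+m)L^2)$ times. Each invocation runs $\proc{Cover}$ on $O(L^2)$ windows, at $O(L^2)$ calls each. The tests of Lemma \ref{lem:loop} add a constant factor.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Duplicating a group does not change an instance, so it suffices to treat $k=2$ and $k=4$.

\textbf{Two groups.}
Write the weights as $(1-t,t)$. Let $n$ be the largest integer with $(8n)^n\le1/\eps$, and let $s_i=(8n)^{-i}$. Define $r_0(t)=4\eps$ and $r_i(t)=i\eps/n+s_it$ for $1\le i\le n$. Instance $j\in\{1,\dots,n\}$ has $\cR=\{r_0,\dots,r_j\}$.

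Since $r_j\le r_i+\eps$ for $1\le i\le j$, we have $\OPT_\eps\le2$. At $t=\eps/s_j\le1$, the profile $r_j$ has risk at most $2\eps$, and the others have risk at least $4\eps$. So the algorithm must obtain $r_j$.

Suppose $r_i$ with $i\ge1$ is optimal at $t$ in some instance. Comparison with $r_0$ gives $s_it\le4\eps$. For $i\ge2$, comparison with $r_{i-1}$ gives $s_{i-1}t\ge\eps/n$. For a given $t$, two indices that satisfy these conditions differ by at most one. So each call has at most three possible answers over all instances.

Within $q$ calls, a deterministic algorithm therefore sees at most $3^{q+1}$ distinct profiles over all instances. If $3^{q+1}\le n/2$, it needs more than $q$ calls on at least half of them. Averaging over the randomness of an algorithm gives $\rho_2(\eps)=\Omega(\log n)=\Omega(\log\log\frac1\eps)$.

\textbf{Four groups.}
Let $n=\Theta(\eps^{-1/2})$ be the largest integer such that $\alpha=\pi/(4n)$ satisfies $\cos\alpha\le1-10\eps$. Let $p_i=(\cos2i\alpha,\sin2i\alpha)$ for $0\le i\le n$, and let $m_i=(p_{i-1}+p_i)/2$. Every instance contains the base profiles $\mathbf1-(p_i,0,0)$ and $\mathbf1-(0,0,p_i)$. Instance $(i,j)\in\{1,\dots,n\}^2$ also contains the hidden profile
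\[
\mathbf1-\tfrac{1+5\eps}2(m_i,m_j).
\]
Thus $\OPT_\eps\le2n+3$. The oracle breaks ties by a fixed order that favors base profiles.

For weights $(v,v')\in\mathbb R^2\times\mathbb R^2$, let $h$ be the largest of the numbers $\langle v,p_l\rangle$ and $\langle v',p_l\rangle$, so that the best base risk is $1-h$. If $(v,v')$ is proportional to $(m_i,m_j)$, then $h\ge1/4$, and the hidden profile is better by $5\eps h>\eps$. So the algorithm must obtain it.

If the hidden profile is returned at $(v,v')$, then $\langle v,m_i\rangle$ and $\langle v',m_j\rangle$ both exceed $(1-10\eps)h\ge h\cos\alpha$. Also $\|v\|_2\|m_i\|_2=\|v\|_2\cos\alpha\le h$, because $v$ is within angle $\alpha$ of some $p_l$. So the angle between $v$ and $m_i$ is less than $\alpha$, which determines $i$. Likewise, $v'$ determines $j$. Each call thus reveals the hidden profile in at most one of the $n^2$ instances, and it has the same answer in all the others. A uniformly random instance needs $\Omega(n^2)$ calls in expectation, so $\rho_4(\eps)=\Omega(n)$.
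\end{proof}

\end{document}
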